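# Maximum-Likelihood State Estimation in LPV Subspace Identification: A Proof by Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox and Tóth showed that canonical correlation analysis (CCA) gives a maximum-likelihood state estimate in subspace identification of linear parameter-varying (LPV) systems. The likelihood in question is that of a Gaussian regression of the corrected future on the past, with unrestricted noise covariance and data matrices of full row rank. We give a short, self-contained proof of this theorem, including the optimal value. The proofs known to us first eliminate the covariance and then solve a rank-constrained determinant problem. We show that the second stage can be omitted: after two diagonal scalings, the elementary inequality that eliminates the covariance already gives the global optimum. The maximum is attained if all canonical correlations are below one. Otherwise, the likelihood is unbounded at the CCA state. The same proof covers the open-loop and closed-loop cases.

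*Key words:* Subspace identification; Linear parameter-varying systems; Canonical correlation analysis; Maximum likelihood; Reduced-rank regression.

## 1 Introduction

Many *subspace identification* schemes first reconstruct a state-sequence from data and then fit a state-space model to it by linear regression. For time-invariant systems, Larimore [2] proposed to select this sequence by *canonical correlation analysis* (CCA) between past and future data. Cox and Tóth [1] carried the construction over to *linear parameter-varying* (LPV) systems. Their main result [1, Thm. 1] states that the CCA state is a *maximum-likelihood* (ML) estimate and gives the optimal likelihood in closed form.

The underlying optimization problem is Gaussian *reduced-rank regression*. It was solved by Anderson [3] and developed further in, e.g., [4–7]. The short derivations known to us all eliminate the noise covariance, which leaves a determinant to be minimized under a rank constraint. They then follow one of two routes.

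The first route also eliminates one factor of the regression matrix and applies a determinant identity, arriving at an extremal problem over subspaces. That problem is solved by the Poincaré separation theorem in [1], by a second-order expansion in [6], and by an expansion in minors in [8]. The second route whitens with the least-squares residual covariance and applies a separation theorem for singular values [9]. The result is then translated back into canonical correlations [10, Ch. 2]. Even the least-squares problem, which has no unknown covariance, is usually solved through the Eckart–Young theorem; see [11] for a recent account.

The aim of this paper is to remove this second stage. Apart from orthonormal bases, matrix square roots and the singular value decomposition that defines the estimator, we use only

$$
\operatorname{Tr}(MM^\top)\ \ge\ m+\log\big(\det(M)^2\big) \tag{1}
$$

for invertible $M\in\mathbb R^{m\times m}$. This is the inequality $\lambda\ge 1+\log\lambda$ summed over eigenvalues. Both routes above already need it, because it is equivalent to the statement that the sample covariance maximizes a Gaussian likelihood. The theorem itself is not new. Our contributions are:

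i) A proof of [1, Thm. 1] that bounds the likelihood in all unknowns at once by one application of (1). It needs no separation, min-max or low-rank approximation theorem, and no Sylvester or Cauchy–Binet identity.

ii) A treatment of the boundary case in which a canonical correlation equals one.

iii) A derivation, from the same inequalities, of uniqueness of the state up to a change of basis, provided that the canonical correlations are below one and have a gap at the model order.

Two ingredients are borrowed. Expressing the rank constraint by vectors that annihilate the regression matrix goes back to [3]. Comparing all eigenvalues with a threshold at the cut-off is familiar from the proof of Fan's maximum principle for traces [12]. We have not seen them combined into the scaling argument below.

We first recall the data-equations (Sec. 2) and specify the likelihood (Sec. 3). The results are then stated for the open-loop (Sec. 4) and closed-loop (Sec. 5) settings, and the scaling is illustrated by an example (Sec. 6). The proofs are in the Appendix.

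## 2 The LPV data-equations

This section recalls from [1] where the regression problem comes from. The proofs use only the resulting pair of data matrices.

### 2.1 The data-generating system

Consider the innovation form

$$
\begin{aligned}
x_{t+1}&=\mathcal A(p_t)x_t+\mathcal B(p_t)u_t+\mathcal K(p_t)\xi_t,\\
y_t&=\mathcal C(p_t)x_t+\mathcal D(p_t)u_t+\xi_t,
\end{aligned}\tag{2}
$$

with state $x_t\in\mathbb R^n$, input $u_t$, output $y_t\in\mathbb R^{n_{\mathrm y}}$, scheduling signal $p_t$ and zero-mean white Gaussian innovation $\xi_t$. Each matrix function is affine in given scalar functions of $p_t$. For instance, $\mathcal A(p_t)=A_0+\sum_i A_i\psi^{[i]}(p_t)$.

### 2.2 The open-loop data-equation

Iterating the state-equation over a past window and neglecting the initial state gives $x_t=Rz_t$. Here $R$ is a constant reachability matrix, and $z_t\in\mathbb R^k$ collects past values of $u$ and $\xi$ multiplied by products of the functions $\psi^{[i]}$.

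Next, stack $f$ consecutive outputs and put $m=fn_{\mathrm y}$. Let $O\in\mathbb R^{m\times n}$ have the block rows $C_0,C_0A_0,\dots,C_0A_0^{f-1}$, and let $e_t$ stack $\xi_t,\dots,\xi_{t+f-1}$. Subtracting every term other than $Ox_t+e_t$ from the stacked output gives the *corrected future*

$$
y^{\mathrm c}_t=ORz_t+e_t. \tag{3}
$$

In [1], the subtracted terms and the past innovations are supplied by a pre-estimation step. The data matrices are

$$
Y=[\,y_1^{\mathrm c}\ \cdots\ y_N^{\mathrm c}\,]\in\mathbb R^{m\times N},\qquad Z=[\,z_1\ \cdots\ z_N\,]\in\mathbb R^{k\times N}.
$$

### 2.3 The closed-loop data-equation

Eliminating $\xi_t$ from the state-equation gives a recursion driven by $(u,y)$ with state matrix $\mathcal A-\mathcal K\mathcal C$. The same two steps again lead to (3). Now $O$ is built from $A_0-K_0C_0$ instead of $A_0$, and $z_t$ from past values of $u$ and $y$. We denote the resulting data matrices by $Y_{\mathrm{cl}}$ and $Z_{\mathrm{cl}}$.

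## 3 State estimation setting

As in the Appendix of [1], the likelihood associated with (3) is given by

$$
-\log L(O,R,\Sigma)=\frac{mN}{2}\log(2\pi)+\frac N2\log\det\Sigma+\frac12\sum_{t=1}^N\varepsilon_t^\top\Sigma^{-1}\varepsilon_t, \tag{4}
$$

where $\varepsilon_t=y^{\mathrm c}_t-ORz_t$. The matrices $O\in\mathbb R^{m\times n}$, $R\in\mathbb R^{n\times k}$ and $\Sigma\succ0$ are free. If $(O,R,\Sigma)$ minimizes (4), then $RZ$ is called an *ML estimate of the state-sequence*. We assume:

**A.1** $YY^\top\succ0$ and $ZZ^\top\succ0$.

**A.2** $1\le n\le\min(m,k)$.

These conditions add nothing to the hypotheses of [1, Thm. 1]. That theorem assumes $ZZ^\top\succ0$, inverts $YY^\top$, selects $n$ columns of a matrix with $k$ columns, and assumes that the $m\times n$ observability matrix has rank $n$. Its other assumptions serve to set up (3) and are not needed to minimize (4).

**Remark 1.** The function (4) treats $Y$ and $Z$ as given and the vectors $e_t$ as independent. For $f>1$ the future windows overlap, so (4) is not the exact joint likelihood of the output record of (2). The term ML refers to (4) throughout, as it does in the proof in [1]. We make no claim about the exact likelihood or about asymptotic efficiency.

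## 4 State estimation in open-loop form

### 4.1 Main concept

Write the inverse noise covariance as $W^\top W$. Left-multiplying $W$ by an orthogonal matrix does not change the likelihood. Hence, we may let the last $m-n$ rows of $W$ annihilate the regression matrix.

In canonical coordinates, each of these rows then sees the full covariance $I$ of the future. Each of the first $n$ rows sees at least the least-squares residual covariance, which is a diagonal matrix $\Delta$. If all rows saw multiples of one matrix, (1) would apply immediately. We arrange this by lowering $I$ to a diagonal matrix $F$ and $\Delta$ to a multiple $\tau F$, in such a way that nothing is lost at the CCA solution.

### 4.2 Maximum-likelihood estimation

Under A.1, take the *singular value decomposition* (SVD)

$$
\big(\tfrac1NYY^\top\big)^{-\frac12}\big(\tfrac1NYZ^\top\big)\big(\tfrac1NZZ^\top\big)^{-\frac12}=USV^\top, \tag{5}
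$$

where $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{k\times k}$ are orthogonal. The diagonal entries $s_1\ge s_2\ge\cdots\ge0$ of $S\in\mathbb R^{m\times k}$ are the *canonical correlations*. We set $s_j=0$ for $j>\min(m,k)$. Define the invertible matrices

$$
\tilde U=\big(\tfrac1NYY^\top\big)^{-\frac12}U,\qquad \tilde V=\big(\tfrac1NZZ^\top\big)^{-\frac12}V, \tag{6}
$$

and let $\tilde V_n$ consist of the first $n$ columns of $\tilde V$.

**Remark 2.** The middle factor $1/N$ in (5) is absent from the display [1, Eq. (24)], but present in the proof given there. It does not affect the singular vectors, and it is required for the likelihood formula.

**Theorem 1 (ML property of the CCA state: open-loop case).** *Let A.1–A.2 hold and define*

$$
\hat R=\tilde V_n^\top,\qquad \hat X=\hat RZ,\qquad \hat O=\tfrac1NY\hat X^\top,\qquad \hat\Sigma=\tfrac1NYY^\top-\hat O\hat O^\top. \tag{7}
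$$

*Then $\frac1N\hat X\hat X^\top=I_n$, $s_1\le1$, and*

$$
\inf_{O,R,\Sigma}(-\log L)=\frac{mN}{2}\big(\log(2\pi)+1\big)-\frac N2\log\big(\det(\tilde U)^2\big)+\frac N2\sum_{i=1}^n\log(1-s_i^2). \tag{8}
$$

*If $s_1<1$, the infimum is attained at $(\hat O,\hat R,\hat\Sigma)$, so $\hat X$ is an ML estimate of the state-sequence. If $s_1=1$, both sides of (8) equal $-\infty$, and this value is approached with $(O,R)=(\hat O,\hat R)$ held fixed.* □

**Proof.** The proof is given in Appendix A. ■

The proof in [1] leaves open whether there are other optimal states. The equality case of our argument gives the following answer.

**Corollary 2 (Uniqueness).** *Let A.1–A.2 hold, and suppose that $s_1<1$ and $s_n>s_{n+1}$. Then every minimizer of (4) satisfies $OR=\hat O\hat R$, $\Sigma=\hat\Sigma$, and $RZ=T\hat X$ for some invertible $T\in\mathbb R^{n\times n}$.* □

**Proof.** The proof is given in Appendix B. ■

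## 5 State estimation in closed-loop form

The closed-loop result [1, Thm. 3], which is the LPV version of the SS-ARX method [13], needs no separate argument.

**Theorem 3 (ML property of the CCA state: closed-loop case).** *If A.1–A.2 hold for $(Y_{\mathrm{cl}},Z_{\mathrm{cl}})$, then Theorem 1 and Corollary 2 hold with this pair in place of $(Y,Z)$ in (4)–(8).* □

**Proof.** Appendices A and B use no property of the data matrices other than A.1–A.2. ■

## 6 Example

Let $m=k=3$ and $n=2$, and let the squared canonical correlations be $0.9$, $0.8$ and $0.5$. Then $\Delta=\operatorname{diag}(0.1,0.2,0.5)$. With $W$ as in Sec. 4.1, the average of $\varepsilon_t^\top\Sigma^{-1}\varepsilon_t$ is at least $\sum_{i,j}c_{ij}W_{ij}^2$, where, entry by entry,

$$
[c_{ij}]=\begin{bmatrix}0.1&0.2&0.5\\0.1&0.2&0.5\\1&1&1\end{bmatrix}\ \ge\ \begin{bmatrix}0.1&0.2&0.2\\0.1&0.2&0.2\\0.5&1&1\end{bmatrix}=\begin{bmatrix}0.2\\0.2\\1\end{bmatrix}\begin{bmatrix}0.5&1&1\end{bmatrix}.
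$$

This corresponds to $\tau=0.2$ and $F=\operatorname{diag}(0.5,1,1)$. The smaller array has rank one, so it merely rescales the rows and columns of $W$, and (1) applies. The two arrays have the same diagonal, so the comparison is exact for diagonal $W$. The CCA solution has such a $W$, which is why the bound is sharp.

## 7 Conclusion

For the regression likelihood (4) and data matrices of full row rank, optimality of the CCA state follows from a completed square, two comparisons of diagonal matrices, and the inequality $\lambda\ge1+\log\lambda$. No separate extremal theorem is needed for the rank constraint. When the canonical correlations are below one and have a gap at the model order, the same steps show that the optimal state is unique up to a change of basis.

## Appendix A: Proof of Theorem 1

*Canonical coordinates.* By (5) and (6),

$$
\tfrac1N\tilde U^\top YY^\top\tilde U=I_m,\qquad \tfrac1N\tilde V^\top ZZ^\top\tilde V=I_k,\qquad \tfrac1N\tilde U^\top YZ^\top\tilde V=S. \tag{A.1}
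$$

The second identity gives $\frac1N\hat X\hat X^\top=I_n$. Put $d_j=1-s_j^2$ and $\Delta=I_m-SS^\top=\operatorname{diag}(d_1,\dots,d_m)$. For every $G\in\mathbb R^{m\times k}$,

$$
\begin{aligned}
E(G)&:=\tfrac1N(\tilde U^\top Y-G\tilde V^\top Z)(\tilde U^\top Y-G\tilde V^\top Z)^\top\\
&=I_m-GS^\top-SG^\top+GG^\top\\
&=\Delta+(G-S)(G-S)^\top.
\end{aligned}\tag{A.2}
$$

In particular, $\Delta=E(S)\succeq0$. Hence $s_1\le1$ and $0\le d_1\le\dots\le d_m$.

Given $(O,R,\Sigma)$, set $G=\tilde U^\top OR\,\tilde V^{-\top}$ and $\Gamma=\tilde U^\top\Sigma\tilde U$. Then $\operatorname{rank}G\le n$, $\Gamma\succ0$, and (4) becomes

$$
-\log L=\frac N2\Big(m\log(2\pi)-\log\big(\det(\tilde U)^2\big)+J\Big),\qquad J=\log\det\Gamma+\operatorname{Tr}\big(\Gamma^{-1}E(G)\big).
$$

Thus (8) states that $\inf J=m+\log(d_1\cdots d_n)$.

*Value at the CCA estimate.* By (A.1), $\tilde U^\top\hat O$ consists of the first $n$ columns of $S$. Also, $\hat R\tilde V^{-\top}=[\,I_n\ \ 0\,]$. So (7) corresponds to the matrix $\hat G$ obtained from $S$ by keeping only $s_1,\dots,s_n$, and to

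$$
\hat\Gamma=\operatorname{diag}(d_1,\dots,d_n,1,\dots,1)=E(\hat G).
$$

If $d_1>0$, this pair gives $J=m+\log(d_1\cdots d_n)$. If $d_1=0$, the pair $(\hat G,\hat\Gamma+\delta I_m)$ gives $J\le m+\log\det(\hat\Gamma+\delta I_m)\to-\infty$ as $\delta\downarrow0$, which settles the case $s_1=1$.

*Lower bound.* Let $d_1>0$. Put $\tau=d_n$ and

$$
F=\operatorname{diag}(d_1/\tau,\dots,d_n/\tau,1,\dots,1)\in\mathbb R^{m\times m}.
$$

Since the $d_j$ are nondecreasing, $F\preceq I_m$ and $\tau F\preceq\Delta$.

Take any $G$ of rank at most $n$ and any $\Gamma\succ0$. Choose an orthogonal matrix $Q$ whose last $m-n$ rows are orthogonal to the columns of $\Gamma^{-1/2}G$. Let $W=Q\Gamma^{-1/2}$, with rows $w_1,\dots,w_m$. Then $W^\top W=\Gamma^{-1}$, and $w_iG=0$ for $i>n$. The third and second lines of (A.2) give, respectively,

$$
\begin{aligned}
w_iE(G)w_i^\top&\ \ge\ w_i\Delta w_i^\top\ \ge\ \tau\,w_iFw_i^\top &&\text{for } i\le n,\\
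w_iE(G)w_i^\top&\ =\ w_iw_i^\top\ \ge\ w_iFw_i^\top &&\text{for } i>n.
\end{aligned}\tag{A.3}
$$

Let $M=\operatorname{diag}(\sqrt\tau\,I_n,\,I_{m-n})\,WF^{1/2}$. The left-hand sides of (A.3) sum to $\operatorname{Tr}(\Gamma^{-1}E(G))$, and the right-hand sides sum to $\operatorname{Tr}(MM^\top)$. Moreover,

$$
\det(M)^2=\frac{\tau^n\det F}{\det\Gamma}=\frac{d_1\cdots d_n}{\det\Gamma}>0.
$$

By (1), proved in Lemma 4 below,

$$
J\ \ge\ \log\det\Gamma+\operatorname{Tr}(MM^\top)\ \ge\ m+\log(d_1\cdots d_n). \tag{A.4}
$$

This is the value attained by the CCA estimate. ■

**Lemma 4 (Trace–determinant inequality).** *Every invertible $M\in\mathbb R^{m\times m}$ satisfies (1), with equality if and only if $M$ is orthogonal.* □

**Proof.** Let $\lambda_1,\dots,\lambda_m>0$ be the eigenvalues of $MM^\top$. The left side of (1) minus the right side is $\sum_i(\lambda_i-1-\log\lambda_i)$. Each term is nonnegative and vanishes only at $\lambda_i=1$. ■

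## Appendix B: Proof of Corollary 2

The lower bound in Appendix A holds unchanged for any $\tau\in[d_n,d_{n+1}]$, because $F\preceq I_m$ and $\tau F\preceq\Delta$ remain true. Choose $d_n<\tau<d_{n+1}$. Then the diagonal entries of $\Delta-\tau F$ are positive for $j>n$, and those of $I_m-F$ are positive for $j\le n$.

At a minimizer, all inequalities in (A.3) and (A.4) are equalities. Equality in the last step of each line of (A.3) forces $W_{ij}=0$ for $i\le n<j$ and for $j\le n<i$. So $W$ is block diagonal with invertible blocks.

Equality in the first step of (A.3) gives $w_i(G-S)=0$ for $i\le n$. Hence the first $n$ rows of $G$ are those of $S$. Since $w_iG=0$ for $i>n$, the remaining rows vanish. Thus $G=\hat G$, that is, $OR=\hat O\hat R$.

Being block diagonal, $W$ commutes with $\operatorname{diag}(\sqrt\tau\,I_n,I_{m-n})$, so $M=W\hat\Gamma^{1/2}$. By Lemma 4, $I_m=M^\top M=\hat\Gamma^{1/2}\Gamma^{-1}\hat\Gamma^{1/2}$. Therefore $\Gamma=\hat\Gamma$, that is, $\Sigma=\hat\Sigma$.

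Finally, $s_n>0$, so $OR=\hat O\hat R$ has rank $n$. The rows of $R$ and the rows of $\hat R$ are then two bases of its row space. Hence $R=T\hat R$ for an invertible $T$, and $RZ=T\hat X$. ■
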